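# A Reverse Sampler without Tolerance and the Cost of Over-identification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case cost of drawing from the posterior distribution given $L$ auxiliary statistics of a sample of size $T$. The likelihood is intractable, but the simulator is a smooth function of the parameters and of Gaussian shocks. We construct a reverse sampler that matches all $L$ statistics exactly, even when they outnumber the parameters. Outside an exponentially small set of data, its error is exponentially small in $T$. Its running time is a polynomial times $\exp(CL^2/T)$, and no algorithm can do with fewer than $\exp(cL^2/T)$ simulations. Hence the exact posterior can be sampled in polynomial time if and only if $L=O(\sqrt{T\log T})$. For larger $L$, up to a fraction of $T$, a tolerance of order $L/T$ is necessary and sufficient. The guarantees allow a fixed amount of misspecification, under which every method that draws the shocks from their own distribution needs exponential time.

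## 1 Introduction

Many models are easy to simulate but have no usable likelihood. Bayesian inference is then based on a vector $\hat\psi$ of $L$ auxiliary statistics, and the target is the distribution of the $K$ parameters given $\hat\psi$. Approximate Bayesian computation (ABC) keeps the simulations whose statistics fall within a tolerance $\delta$ of $\hat\psi$. It is exact only at $\delta=0$, and the fraction of simulations kept is of order $\delta^L$.

Forneron and Ng (2016), and independently Meeds and Welling (2015), removed the tolerance when $L=K$. Their reverse sampler fixes the shocks and solves for the parameter that reproduces $\hat\psi$. The solution is weighted by the prior and the inverse Jacobian. When $L>K$ there is almost never a solution. Forneron and Ng then keep the draws that come closest, which leaves a smoothing problem in $L-K$ dimensions. It is natural to ask whether this is the price of over-identification or only the price of the method.

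We answer this question for smooth simulators, with $L$ and $K$ allowed to grow with $T$.

- The exact posterior can be sampled at a cost that is polynomial apart from a factor $\exp(CL^2/T)$. An ABC posterior with tolerance of order $L/T$ can be sampled in polynomial time for all $L\le cT$ (Proposition 2).
- At any tolerance below $cL/T$, including zero, every algorithm needs $\exp(cL^2/T)$ simulations (Proposition 3).
- A method that only uses shocks drawn from their own distribution pays a cost exponential in the over-identification statistic $J$ to beat an error of order $\min\{1,J/\sqrt T\}$ (Proposition 4). This covers standard ABC, the original reverse sampler and the synthetic likelihood of Wood (2010).

Section 2 shows that penalizing the *unsquared* distance between simulated and observed statistics leaves the joint density of parameters and shocks log-concave. This brings the distance down to order $L/T$. Section 3 removes the rest by solving an exactly identified problem in $L$ random directions of the shock space. Section 4 shows that a bounded correction restores the posterior at an acceptance rate of order at least $\exp(-CL^2/T)$. Section 5 proves the lower bounds.

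Several earlier methods also move the shocks. Graham and Storkey (2017) run Hamiltonian Monte Carlo on the set of exact matches, which is asymptotically exact but comes with no bound on the mixing time. Prangle, Everitt and Kypraios (2018) use rare-event simulation at a positive tolerance, and derive its cost under assumptions on the sampler's performance. Jeon, Muehlebach and Tao (2025) obtain rates for sampling under nonlinear constraints by assuming a log-Sobolev inequality on the constraint set. Ikonomov and Gutmann (2020) and Gkolemis, Diou and Gutmann (2025) make the reverse sampler more robust, but retain a tolerance. We assume nothing about mixing, and the set of exact matches may be singular or disconnected.

Some ingredients are borrowed. Solving and reweighting goes back to the conditional Monte Carlo of Trotter and Tukey (1956); see also Lindqvist and Taraldsen (2005). Weak convexity of a norm composed with a smooth map is standard in optimization (Drusvyatskiy and Paquette, 2019). Products of gradients at correlated Gaussian points appear in Chatterjee (2009), and exponential tilting in Daniels (1954). Hiding a mode is a familiar route to sampling lower bounds (Ge, Lee and Risteski, 2018).

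### 1.1 Preliminaries

The parameter $\theta\in\Theta\subset\mathbb R^K$ has prior density $\pi$. The simulator uses $n$ independent standard normal shocks. We divide them by $\sqrt T$, so that $\varepsilon\sim N(0,I_n/T)$. The simulated statistics are $\Psi(\theta,\varepsilon)\in\mathbb R^L$, with $L\ge K$. The binding function is $\psi(\theta)=\mathbb E\Psi(\theta,\varepsilon)$, and the residual is $r=\Psi-\hat\psi$.

The *exact posterior* is the conditional law of $\theta$ given $r=0$. The *ABC posterior* with kernel $k$ is the law of $\theta$ after the joint law is weighted by $k(r)$. It has tolerance $\delta$ if $k$ vanishes for $|r|>\delta$. Errors are measured in total variation.

Vectors carry the Euclidean norm and derivatives the operator norm. The smallest singular value of a matrix is $\sigma(\cdot)$.

**Assumption A.** For some $M\ge1$:

i. $\Theta$ is a convex body of diameter at most $M$, and the first two derivatives of $\log\pi$ are bounded by $M$.

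ii. The derivatives $D\Psi$, $D^2\Psi$ and $\Psi_{\theta\varepsilon\varepsilon}$ are continuous and bounded by $M$.

iii. $T\operatorname{Var}\Psi(\theta,\varepsilon)\succeq I_L$ and $|\psi(\theta)-\psi(\theta')|\ge|\theta-\theta'|$ for all $\theta,\theta'$.

Part iii is the usual requirement of nonsingularity and identification, normalized by rescaling the statistics. Constants $c$ and $C$, with or without subscripts, depend only on $M$. They can be taken so that $1/c$ and $C$ are polynomials in $M$. Put
$$R=\frac1{100M},\qquad \Lambda=\frac1{300M^3},\qquad \gamma=\frac\Lambda{32}.$$

**Assumption B.** $L\le c_0T$. A pilot value $\tilde\theta$ is given such that $|\psi(\tilde\theta)-\hat\psi|\le c_0$, and the ball $\Theta_0$ of radius $R$ about $\tilde\theta$ lies in $\Theta$.

The small constant $c_0$ is chosen after all the others. The pilot can be a minimum distance estimate. Its misfit need not shrink with $T$, so the model may be misspecified.

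The cost of an algorithm counts arithmetic operations and evaluations of $\pi$, $\Psi$ and $D\Psi$. We write "poly" for a fixed polynomial in $n$, $T$, $M$ and $\log(1/\eta)$, where $\eta$ is the desired accuracy.

We use three standard facts.

1. If $f$ is $m$-Lipschitz, then $\operatorname{Var}f(\varepsilon)\le m^2/T$ and $\mathbb P(|f-\mathbb Ef|>x)\le2e^{-Tx^2/2m^2}$.
2. Marginals of log-concave functions are log-concave (Prékopa, 1973).
3. Let $V$ be convex and $m$-Lipschitz on a product of two balls with radii in $[1/m,m]$. The density proportional to $e^{-V}$ can be sampled with error $\eta$ at a cost polynomial in the dimension, $m$ and $\log(1/\eta)$. See Lovász and Vempala (2006) or Kook and Vempala (2024, Theorem 1.6). The starting point they require is found by convex minimization.

**Example 1: Nonlinear dynamics.** Let $x_j=f(x_{j-1},\theta,\sqrt T\varepsilon_j)$, with $x_0$ fixed, and $\Psi=T^{-1}\sum_{j\le T}m(x_j)$. Suppose the derivatives of $f$ and $m$ of orders one to three are bounded, and $\sup\|f_x\|<1$. Each derivative of $x_j$ then solves a stable linear recursion forced by products of lower derivatives.

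It follows that $\partial_\theta x_j$ is bounded. For unit directions $v,v'$, the averages over $j$ of $|\partial_vx_j|^2$, $|\partial_\theta\partial_vx_j|^2$, $|\partial_v\partial_{v'}x_j|$ and $|\partial_\theta\partial_v\partial_{v'}x_j|$ are bounded too. Hence Assumption A(ii) holds with $M$ determined by the bounds on $f$ and $m$, whatever $T$, $L$, $K$ and the dimension of the state.

## 2 The Sampler: Drawing the Shocks

Let $H(r)=|r|^2/2R$ for $|r|\le R$, and $H(r)=|r|-R/2$ otherwise. Define
$$\varphi(r)=\Lambda|r|+\Lambda H(r),\qquad k(r)=e^{-T\varphi(r)},\qquad \delta=\frac{40L}{\Lambda T},\qquad k_\delta(r)=k(r)\,1_{|r|\le\delta}.$$
Thus $\Lambda|r|\le\varphi(r)\le2\Lambda|r|$. The first term of $\varphi$ makes the residual small. The second supplies curvature in $\theta$, which the prior does not.

That curvature is lost at rare shocks where the Jacobian degenerates. To repair this, put $\tilde\sigma(\varepsilon)=\sigma(\Psi_\theta(\tilde\theta,\varepsilon))$ and
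$$q=|\theta-\tilde\theta|^2+2R|r|+R^2\max\{1-4\tilde\sigma^2,\,-1\}.$$
Let $\mathbb P$ be the joint law of parameters and shocks. For $|\lambda|\le\Lambda/4$, the proposal distribution is
$$d\nu_\lambda=Z_\lambda^{-1}\,1_{\Theta_0}(\theta)\,k(r)\,e^{T\lambda'r-Tq_+/4}\,d\mathbb P, \tag{1}$$
where $Z_\lambda$ is the normalizing constant. Its Lebesgue density is proportional to $e^{-TV}$ at $t=0$, where
$$V=V_1+\tfrac14q_+,\qquad V_1=\tfrac12|\varepsilon|^2-T^{-1}\log\pi(\theta)+\varphi(r-t)-\lambda'r .$$
The shift $t$ is needed only in Section 4.

**Lemma 1.** *The function $V+|t|^2/2$ is jointly convex on $\Theta_0\times\mathbb R^n\times\{|t|<R/2\}$.*

*Proof.* Double primes denote second derivatives, in the sense of distributions, in a direction $(v,v_t)$ with $v=(v_\theta,v_\varepsilon)$. The function $\varphi(r-t)-\lambda'r$ is convex and $(9\Lambda/4)$-Lipschitz in $r$. Also $\varphi$ is $(\Lambda/R)$-strongly convex on the ball of radius $R$. Since $T\ge1/c_0\ge2/\Lambda$,
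$$V_1''\ge|v_\varepsilon|^2-3\Lambda M|v|^2+\frac\Lambda R\,|D\Psi\,v-v_t|^2\,1_{|r-t|<R}. \tag{2}$$

We have $-\tilde\sigma^2=\sup_{|u|=1}(-|\Psi_\theta(\tilde\theta,\varepsilon)u|^2)$. Each function in this supremum has second derivative at least $-4M^2|v_\varepsilon|^2$. Therefore
$$q''\ge2|v_\theta|^2-2RM|v|^2-16R^2M^2|v_\varepsilon|^2\ge|v_\theta|^2-|v_\varepsilon|^2 .$$
As $3\Lambda M=1/(100M^2)$, the function $V_1+q/4$ is convex everywhere.

At a point with $q\le0$ we have $|r|\le R/2$ and $\tilde\sigma\ge1/2$. Near that point, $|r-t|<R$ and $\sigma(\Psi_\theta)>1/3$, so
$$|D\Psi\,v-v_t|^2\ge\tfrac1{18}|v_\theta|^2-2M^2|v_\varepsilon|^2-2|v_t|^2 .$$
Since $\Lambda/R=1/(3M^2)$, inequality (2) gives $V_1''\ge-|v_t|^2$ there.

Now $V=\max\{V_1,V_1+q/4\}$, and $V=V_1+q/4$ near any point with $q>0$. Hence $V+|t|^2/2$ is locally convex at every point. ∎

The function $V-|\varepsilon|^2/2$ is $C$-Lipschitz. So $\varepsilon$ can be restricted to a ball of radius poly with error $\eta$. By fact 3, $\nu_\lambda$ can be sampled at cost poly.

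## 3 The Sampler: Solving for the Shocks

A draw from $\nu_\lambda$ does not match $\hat\psi$ exactly. We move its shocks in $L$ directions until it does. The directions are gradients taken at a *noisy copy* of the shocks, so they stay fixed during the move. Only an $L\times L$ Jacobian then appears.

Let $\rho=1-1/(2M^2)$ and $s^2=1-\rho^2$. Put $\xi=\rho\varepsilon+s\varepsilon^*$, where $\varepsilon^*$ is an independent $N(0,I_n/T)$ vector. Extend $\mathbb P$ and $\nu_\lambda$ in this way to points $\omega=(\theta,\varepsilon,\xi)$. Under $\mathbb P$, the law of $\varepsilon$ given $(\theta,\xi)$ is $N(\rho\xi,s^2I_n/T)$. Define
$$U=\Psi_\varepsilon(\theta,\xi)',\qquad B=\Psi_\varepsilon(\theta,\varepsilon)U,\qquad g=U'(\varepsilon-\rho\xi)/s^2,\qquad b=(B')^{-1}g .$$
The irregularity of a point is measured by
$$\iota(\omega)=\max\{\,4-8\sigma(B),\ \ 8-8\tilde\sigma,\ \ 8|\theta-\tilde\theta|/R,\ \ |g|/\gamma\,\}.$$
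Note that $\iota\le2$ implies $|b|\le\Lambda/4$. Let $G$ be the event
$$\sigma(B)\ge\tfrac7{16},\qquad \sigma(\Psi_\theta)\ge\tfrac{31}{32},\qquad |g|\le\tfrac\gamma2,\qquad |\Psi-\psi(\theta)|\le\tfrac R{64}.$$
It does not depend on $\hat\psi$ or $\tilde\theta$.

**Lemma 2.** *(i) $\mathbb P(G^c\mid\theta)\le e^{-c_1T}$. (ii) If $\omega\in G$ and $|r|\le R/64$, then $\iota\le1/2$. (iii) If $\iota\le3$ and $|r|\le R/8$, then $\theta\in\Theta_0$ and $q<0$.*

*Proof.* Fix $\theta$ and a unit vector $u$. Let $v_j$ be the variance of the Hermite component of degree $j\ge1$ of $u'\Psi$. Assumption A gives $T\sum v_j\ge1$ and $T\sum jv_j=\mathbb E|u'\Psi_\varepsilon|^2\le M^2$. Since $j\rho^{j-1}\ge1-j(1-\rho)$,
$$u'(\mathbb EB)u=T\sum_jj\rho^{j-1}v_j\ge1-(1-\rho)M^2=\tfrac12 .$$
Hence $\sigma(\mathbb EB)\ge1/2$. Assumption A(iii) also gives $\sigma(\mathbb E\Psi_\theta)\ge1$.

For unit vectors $u,v$, the quantities $u'Bv$, $u'\Psi_\theta v$ and $u'\Psi$ are $C$-Lipschitz in $(\varepsilon,\varepsilon^*)$. Given $\xi$, the vector $g$ is centered normal with covariance at most $(C/T)I_L$. Apply fact 1 and a union bound over $1/4$-nets of the unit spheres, each with at most $9^L$ points. This proves (i), because $L\le c_0T$.

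In (ii), $|\theta-\tilde\theta|\le|\psi(\theta)-\psi(\tilde\theta)|\le3R/64$, and so $\tilde\sigma\ge15/16$. In (iii), $|\theta-\tilde\theta|\le3R/8$ and $\tilde\sigma\ge5/8$, so $q\le R^2(9/64+1/4-9/16)<0$. ∎

Let $\phi(\varepsilon\mid\xi)$ be the conditional normal density of the shocks. The reverse sampler's weight, with the coefficients on the columns of $U$ in the role of parameters, is
$$p(\omega)=\phi(\varepsilon\mid\xi)\,\frac{\sqrt{\det U'U}}{|\det B|}.$$

**Lemma 3.** *There are constants $C_1\ge1$ and $r_0\le\min\{R/64,\Lambda/8C_1\}$ with the following property. If $\iota(\omega)\le3$ and $|t|\le r_0$, the equation*
$$\Psi(\theta,\varepsilon+Ua)=\Psi(\theta,\varepsilon)+t$$
*has exactly one solution with $|a|\le1/(16M^3)$. Write $\omega\oplus t=(\theta,\varepsilon+Ua,\xi)$. Then $|\iota(\omega\oplus t)-\iota(\omega)|\le1/2$, and*
$$\ell(\omega,t):=\log\frac{p(\omega\oplus t)}{p(\omega)}=-Tb't+e(\omega,t),\qquad |e(\omega,t)|\le C_1(T|t|^2+L|t|). \tag{3}$$

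*Proof.* Let $\Phi(a)=\Psi(\theta,\varepsilon+Ua)-\Psi(\theta,\varepsilon)$. Then $\|D\Phi(a)-B\|\le M^3|a|$ and $\|B^{-1}\|\le8$. For $|t|\le1/(256M^3)$, the map
$$a\mapsto a-B^{-1}(\Phi(a)-t)$$
sends the stated ball into itself and contracts by a factor $1/2$. Its fixed point satisfies $|a|\le16|t|$ and $|a-B^{-1}t|\le C|t|^2$.

The index $\iota$ is $C$-Lipschitz in $a$, which gives the second claim for small $r_0$. Finally,
$$\ell=-Tg'a-\frac T{2s^2}|Ua|^2-\log\det\big(B^{-1}D\Phi(a)\big).$$
Here $|g|\le1$, and the last term is at most $16LM^3|a|$ in absolute value. This proves (3). ∎

By uniqueness, $(\omega\oplus t)\oplus(-t)=\omega$ whenever both $\omega$ and $\omega\oplus t$ have $\iota\le3$.

We can now change variables. When $U$ has full rank, write $\varepsilon=\varepsilon_\perp+Ua$, with $\varepsilon_\perp$ orthogonal to the columns of $U$. For $y\in\mathbb R^L$, define a measure on $\{\Psi=y\}$ by
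$$\int f\,d\mathcal P_y=\mathbb E_{\theta,\xi}\int\sum_{a:\ \Psi=y,\ \det B\ne0}f(\omega)\,p(\omega)\,d\varepsilon_\perp .$$
The area formula, applied to $a\mapsto\Psi$, shows that $\mathbb P=\int\mathcal P_y\,dy$ on $\{\det B\ne0\}$. Thus $\mathcal P_y$ is the unnormalized posterior on that set.

Call the set of points $\omega\oplus t$ with $\Psi(\omega)=\hat\psi$, $\iota(\omega)<2$ and $|t|\le r_0$ the *tube*. Each of its points has one such representation, and $q<0$ on it by Lemma 2(iii). The move $\oplus\,t$ preserves $(\theta,\xi,\varepsilon_\perp)$. So for every $\hat\psi$ and every $f\ge0$,
$$\int_{\rm tube}f\,d\mathbb P=\int_{\iota<2}\int_{|t|\le r_0}f(\omega\oplus t)\,e^{\ell(\omega,t)}\,dt\ \mathcal P_{\hat\psi}(d\omega). \tag{4}$$

Take $c_0$ small enough that $6\delta\le r_0$ and $C_1L/T\le\Lambda/8$. Put
$$A=C_1(T\delta^2+L\delta)\le CL^2/T,\qquad \chi=\min\{1,(2-\iota)_+\},\qquad \mathcal Q=\chi\,\mathcal P_{\hat\psi}.$$
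To *solve* a draw $\omega^*$ with residual $r$ is to compute $\omega=\omega^*\oplus(-r)$ by the iteration in Lemma 3. Solving is declared to fail if $|r|>\delta$ or $\iota(\omega^*)>3$.

**The algorithm.**

i. Draw from $\nu_0$ and solve. Let $\lambda$ be the point of the ball $|\lambda|\le\Lambda/4$ nearest to $b(\omega)$. If solving fails, let $\lambda=0$.

ii. Draw $\omega^*$ from $\nu_\lambda$, record its residual $r$, and solve to obtain a new $\omega$. If solving fails, return to i.

iii. Accept $\omega$ with probability
$$\alpha=\frac{\chi(\omega)\,e^{-A-e(\omega,r)}}{\cosh\big(T(\lambda-b(\omega))'r\big)},$$
which is taken to be zero when $\chi(\omega)=0$.

iv. Output $\theta$ if $\omega$ is accepted. Otherwise return to i.

By (3), $\alpha\le1$.

**Proposition 1.** *An accepted point matches $\hat\psi$ exactly and has law proportional to $\mathcal Q$. One pass through the algorithm succeeds with probability*
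$$p^*=e^{-A}\,|\mathcal Q|\Big(\int k_\delta\Big)\,\mathbb E[1/Z_\lambda], \tag{5}$$
*where $|\mathcal Q|$ is the total mass of $\mathcal Q$.*

*Proof.* The draws that can be accepted are exactly the points of the tube with $|r|\le\delta$. Fix $\lambda$ and write $x=T(\lambda-b)'t$. By (1), (3) and (4), the accepted mass at $\omega$ is
$$Z_\lambda^{-1}e^{-A}\,\mathcal Q(d\omega)\int k_\delta(t)\,\frac{e^x}{\cosh x}\,dt .$$
The kernel is even and $x$ is odd in $t$, so the integral equals $\int k_\delta$. Averaging over $\lambda$ completes the proof. ∎

The radius $\delta$ therefore causes no smoothing bias. The main result bounds the running time, and shows that the cutoff $\chi$ is negligible.

**Proposition 2.** *Suppose Assumptions A and B hold, and let $\eta\in(0,1)$.*

*(a) The ABC posterior with kernel $k_\delta$, whose tolerance is $\delta=CL/T$, can be sampled with error at most $\eta+e^{-cT}$ at cost* poly.

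*(b) There is a set $\mathcal N\subset\mathbb R^L$, depending only on the model and the prior, such that $\sqrt T\mathcal N$ has Lebesgue measure at most $e^{-cT}$. For every $\hat\psi\notin\mathcal N$, the algorithm samples the exact posterior with error at most $\eta+e^{-cT}$ at cost*
$$\mathrm{poly}\cdot\exp(CL^2/T).$$

The exceptional set appears because Assumption A allows critical points, at which the likelihood may be infinite. It has exponentially small probability under any data-generating process for which $\sqrt T\hat\psi$ has a bounded density, whether or not that process belongs to the model.

## 4 Acceptance Rate

We first show that the proposal lands in the tube.

**Lemma 4.** *Let $|\lambda|\le\Lambda/4$. Then $Z_\lambda\ge\exp(-c_0^{1/3}T)$. With probability at least $1/4$, a draw from $\nu_\lambda$ has the form $\omega\oplus t$ with $\Psi(\omega)=\hat\psi$, $\iota(\omega)\le1$ and $|t|\le\delta$.*

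*Proof.* The set $|\theta-\tilde\theta|\le c_0$ has prior mass at least $e^{-M^2}(c_0/M)^K$. Given such a $\theta$, Lemma 2(i) and Chebyshev's inequality show that, with probability at least $1/2$, both $G$ and $|\Psi-\psi(\theta)|\le2M\sqrt{c_0}$ hold.

On this event $|r|\le4M\sqrt{c_0}$, so $q<0$ by Lemma 2. The weight in (1) is then at least $e^{-3\Lambda T|r|}\ge e^{-T\sqrt{c_0}}$. Since $1\le K\le c_0T$, the bound on $Z_\lambda$ follows for small $c_0$.

The weight in (1) never exceeds $e^{-3\Lambda T|r|/4}$. So the set $G^c\cup\{|r|>r_0\}$ contributes at most
$$e^{-c_1T}+e^{-3\Lambda r_0T/4}\le Z_\lambda/2$$
to $Z_\lambda$. By Lemmas 2(ii) and 3, every other point has the form $\omega\oplus t$ with $\Psi(\omega)=\hat\psi$, $\iota(\omega)\le1$ and $|t|\le r_0$.

Fix such an $\omega$. By (4), the density of $t$ is proportional to $k(t)e^{T\lambda't+\ell(\omega,t)}$. We have $|\lambda-b|\le\Lambda/2$ and $|e|\le\Lambda T|t|/4$. So this function lies between $e^{-3\Lambda T|t|}$ and $e^{-\Lambda T|t|/4}$.

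Let $I=\int_{\mathbb R^L}e^{-3\Lambda T|t|}dt$. By scaling,
$$\int_{|t|>\delta}e^{-\Lambda T|t|/4}dt\le e^{-\Lambda T\delta/8}\,24^LI=(24e^{-5})^LI\le I/2 .$$
The mass outside radius $\delta$ is thus at most $I/2$, and the mass inside is at least $I/2$. ∎

Write $X\lesssim Y$ if $X\le C'e^{C'A}Y$ for an absolute constant $C'$. Define
$$\mathcal L(t)=\int e^{-Tb't}\,d\mathcal Q,\qquad S=\int k_\delta(t)\mathcal L(t)\,dt .$$
Lemma 4, with (3) and (4), gives
$$Z_\lambda\le4e^A\int k_\delta(t)\,e^{T\lambda't}\mathcal L(t)\,dt. \tag{6}$$

The function $\mathcal L$ is log-convex because it is a Laplace transform. Lemma 1 makes its convolution with the kernel almost log-concave. The next lemma concludes that $\log\mathcal L$ is almost affine. This is why a single draw in step i gives a good tilt.

**Lemma 5.** *If $|t|,|u|\le\delta$, then $\mathcal L(t)\mathcal L(u-t)\lesssim\mathcal L(0)\mathcal L(u)$.*

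*Proof.* Let $Z(t)=\int_{\Theta_0}k(r-t)e^{-Tq_+/4}d\mathbb P$. By Lemma 1 and fact 2, $Z(t)e^{-T|t|^2/2}$ is log-concave for $|t|<R/2$. Hence there is a vector $\bar b$ with
$$Z(t)\le Z_0\,e^{-T\bar b't+T|t|^2/2}.$$
For $|t|\le5\delta$, we bound $Z(t)$ from below by (4) and $Z_0$ from above by (6). This gives
$$\int k_\delta(u)\mathcal L(t+u)\,du\lesssim e^{-T\bar b't}S .$$

Put $\mathcal L_1(t)=e^{T\bar b't}\mathcal L(t)$, which is also log-convex. Let $\mathsf E$ denote averaging over $u$ with density proportional to $k_\delta(u)e^{-T\bar b'u}$. The last display becomes
$$\mathsf E\,\mathcal L_1(t+u)\lesssim\mathsf E\,\mathcal L_1(u)=:S_1,\qquad |t|\le5\delta .$$
Jensen's inequality gives $\mathcal L_1(t+\mathsf Eu)\lesssim S_1$. As $|\mathsf Eu|\le\delta$, we have $\mathcal L_1\lesssim S_1$ on the ball of radius $4\delta$.

Some $u_0$ with $|u_0|\le\delta$ has $\mathcal L_1(u_0)\ge S_1$. For $|t|\le2\delta$, log-convexity then gives
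$$\mathcal L_1(t)\ge\frac{\mathcal L_1(u_0)^2}{\mathcal L_1(2u_0-t)}\gtrsim S_1 .$$
Thus $\mathcal L_1$ is comparable to $S_1$ on the ball of radius $2\delta$. The factors involving $\bar b$ cancel in the claimed inequality. ∎

**Proof of Proposition 2(a).** Draw from $\nu_0$ until $|r|\le\delta$. By Lemma 4, each attempt succeeds with probability at least $1/4$. The output has weight $k_\delta(r)1_{\Theta_0}e^{-Tq_+/4}$ with respect to $\mathbb P$. By Lemma 2, this equals $k_\delta(r)$ on $G$. The error is therefore at most $4\,\mathbb P(G^c)/Z_0\le e^{-cT}$. Stop after $O(\log(2/\eta))$ attempts and apply fact 3. ∎

**Proof of Proposition 2(b).** *Number of passes.* Consider the probability measure
$$\mu(d\omega)=S^{-1}\int k_\delta(u)e^{-Tb'u}du\ \mathcal Q(d\omega).$$
By (4) and (6), the law of the solved point in step i is $\gtrsim\mu$. On $\{\chi>0\}$, that step sets $\lambda=b$. Equation (6) and Lemma 5 give
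$$\int Z_b\,d\mu\lesssim S^{-1}\iint k_\delta(t)k_\delta(u)\,\mathcal L(t)\mathcal L(u-t)\,dt\,du\lesssim\mathcal L(0)\int k_\delta .$$
By Jensen's inequality, $\mathbb E[1/Z_\lambda]\gtrsim1/(\mathcal L(0)\int k_\delta)$. Since $\mathcal L(0)=|\mathcal Q|$, formula (5) yields $p^*\gtrsim1$. That is, $1/p^*\le C'\exp(CL^2/T)$.

*Distance to the posterior.* Let $f(y)$ be the density of the absolutely continuous part of the law of $\Psi$. Let $\Pi_y$ be a version of the conditional law of $\omega$ given $\Psi=y$. Outside a Lebesgue null set, $f(y)\Pi_y=\mathcal P_y$ on $\{\det B\ne0\}$.

Put $f_{\rm bad}(y)=f(y)\Pi_y(G^c)$, which integrates to at most $e^{-c_1T}$. Let $\mathcal N$ be the union of that null set and
$$\{y:\ f_{\rm bad}(y)>T^{L/2}e^{-c_1T/2}\}.$$
By Markov's inequality, $\sqrt T\mathcal N$ has measure at most $e^{-c_1T/2}$.

Let $\hat\psi\notin\mathcal N$. Then $\mathcal Q\le f(\hat\psi)\Pi_{\hat\psi}$, with equality on $G$ by Lemma 2(ii). So the normalized measures differ by at most $f_{\rm bad}(\hat\psi)/|\mathcal Q|$.

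To bound $|\mathcal Q|$ from below, note that $k(t)\mathcal L(t)\le\mathcal L(0)$, because $|b|\le\Lambda/4$. The ball of radius $\delta$ has volume at most $(5\delta/\sqrt L)^L\le T^{-L/2}$. Equation (6) and Lemma 4 now give
$$|\mathcal Q|\ge\tfrac14e^{-A}Z_0T^{L/2}\ge T^{L/2}e^{-c_1T/4}.$$
The error is therefore at most $e^{-c_1T/4}$.

*Numerical error.* Stop after $N=\lceil C'e^{CL^2/T}\log(2/\eta)\rceil$ passes. Draw from each proposal with error $O(\eta/N)$. The iteration in Lemma 3 converges geometrically. The tilt $\lambda$ and the probability $\alpha$ are Lipschitz functions of the root, and $\nu_\lambda$ is Lipschitz in $\lambda$ in total variation, all with constants poly. The parameter $\theta$ is not changed by solving. Since $\log N$ is poly, each pass can be carried out with error $\eta/2N$ at cost poly. ∎

**Example 2: Autocovariances.** In a Gaussian ARMA model with $n=T$, the first $L$ sample autocovariances are quadratic forms in $\varepsilon$. On a compact set of stationary parameters, they satisfy Assumption A(ii) for $|\varepsilon|\le3$ with $M=O(\sqrt L)$. Compose the simulator with a smooth map into that ball which fixes every $|\varepsilon|\le2$.

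This changes the simulator on an event of probability at most $e^{-T/2}$. The argument for $f_{\rm bad}$ applies to this event under both simulators, so the conclusion holds for the original model. If the rest of Assumptions A and B holds, the exact posterior can be sampled in polynomial time for $L\le T^a$, where $a>0$ is an absolute constant.

## 5 Lower Bounds

A *query* names any point $(\theta,\varepsilon)$ and returns $\Psi$ and all its derivatives there. Queries may be adaptive and randomized, and computation between them is free. In this section all constants are absolute. We take $K=1$, with the uniform prior on $[-1,1]$ and pilot $\tilde\theta=0$. Fix a smooth function $\beta:[0,\infty)\to[0,1]$ that equals one on $[0,1/4]$ and zero on $[1/2,\infty)$.

**Proposition 3.** *There are constants $M_0,c,C$ such that the following holds whenever $C\sqrt T\le L\le cT$. Let $\mathcal H=\{\hat\psi:|\hat\psi|\le cL/T\}$. Let the target be the exact posterior, or any ABC posterior with tolerance at most $cL/T$.*

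*For every algorithm making at most $\exp(cL^2/T)$ queries, there is a model on which its error exceeds $1/4$ for at least a quarter of $\mathcal H$. This model has $n\le2L$, and satisfies Assumptions A and B with $M=M_0$ for all $\hat\psi\in\mathcal H$.*

The volume of $\sqrt T\mathcal H$ is at least $(c\sqrt{L/T})^L$. For small $c$ this far exceeds the exceptional volume in Proposition 2(b), so allowing an exceptional set does not avoid the bound.

*Proof.* Let $d=\lfloor c_2L^2/T\rfloor$, where $c_2$ is small. Put $\varrho=\sqrt d$ and $\tau=\varrho/\sqrt T$. Write $\sqrt T\varepsilon=(z,w)\in\mathbb R^d\times\mathbb R^{L-1}$.

A maximal $\varrho$-separated subset of the ball of radius $2\varrho$ in $\mathbb R^{d-1}$ has at least $2^{d-1}$ points. Let $v$ range over the vectors $(\pm\varrho,v')$, with $v'$ in this subset. Define
$$\Psi^v=2\Big(\theta+\frac{z_1}{\sqrt T},\ \ \frac w{\sqrt T}\Big[1-\tau\beta\big(|(z-v,w)|/\varrho\big)\Big]\Big).$$
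Let $\Psi^0$ be the same simulator without the term in $\beta$. The two agree unless $z$ lies in the *well* $|z-v|<\varrho/2$. There are at least $2^d$ wells, and they are disjoint.

As a function of $(z,w)$, the perturbation $\tau w\beta$ has gradient $O(\tau)$ and Hessian $O(\tau/\varrho)=O(T^{-1/2})$. Thus Assumption A(ii) holds with an absolute $M_0$. By fact 1 and the smallness of $\tau$, $T\operatorname{Var}\Psi^v\succeq I_L$. By symmetry in $w$, $\psi(\theta)=(2\theta,0)$. The remaining assumptions follow.

Write $\sqrt T\Psi^v/2=(y_1,y)$. Consider values with $|(y_1,y)|\le\varrho/16$. If $c$ is small relative to $c_2$, these include all values within the tolerance of $\mathcal H$. For fixed $z$, the map $w\mapsto y$ is a diffeomorphism.

Outside the well, $y$ has the standard normal density $\phi(y)$. If $|z-v|\le\varrho/8$, the solution is $w=y/(1-\tau)$, and $\beta=1$ near it. The density of $y$ is then
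$$(1-\tau)^{-(L-1)}\phi\big(y/(1-\tau)\big)\ge e^{\tau(L-1)-d}\phi(y).$$
The ball $|z-v|\le\varrho/8$ has standard normal probability at least $e^{-C_2d}$, with $C_2$ absolute. On it, $\theta=(y_1-z_1)/\sqrt T$ lies in $[-1,1]$.

Since $\tau(L-1)\ge d/(2\sqrt{c_2})$, the posterior odds of the well are at least $99$ when $c_2$ is small. In the well, $\theta$ has the sign of $-v_1$. So the exact posterior gives this sign probability at least $0.99$. The ABC posterior is a mixture of such posteriors and does the same.

Choose $v$ uniformly. Run on $\Psi^0$, an algorithm making at most $2^d/100$ queries enters the well of $v$ with probability at most $0.01$. If it does not enter, it behaves identically on $\Psi^v$. Its output on $\Psi^0$ is independent of $v$, so on $\Psi^v$ it finds the correct sign with probability at most $0.51$.

Average this bound over $\hat\psi\in\mathcal H$, and fix a $v$ that does no better than the average. By Markov's inequality, the success probability is at most $0.7$ on a quarter of $\mathcal H$. There the error is at least $0.29$. Finally, $\exp(cL^2/T)\le2^d/100$ for suitable $c$ and $C$. ∎

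The last result shows that moving the shocks is essential. Call an algorithm *forward* if it may query any $\theta$, but only at $N$ shock vectors drawn independently from their own law. It may reuse these vectors and optimize over $\theta$ without limit.

**Proposition 4.** *Let $2\le L\le cT$, $1\le J\le cT$ and $\eta=c\min\{1,J/\sqrt T\}$. There are a value $\hat\psi$ and two models satisfying Assumptions A and B, with $T|\hat\psi-\psi(0)|^2$ of order $J$, such that the following holds. Every forward algorithm with $N\le\eta e^{J/8}$ has error at least $\eta$ for the exact posterior in one of the two models.*

*Proof.* Write $\varepsilon=(\varepsilon_1,w)$ with $w\in\mathbb R^{L-1}$. Choose $w_0$ with $T|w_0|^2=J$, and set $\hat\psi=2(0,w_0)$. Let
$$\Psi^\pm=2\Big(\theta+\varepsilon_1\pm|w_0|^2\beta\big(|w-w_0|/|w_0|\big),\ \ w\Big).$$
The bump has gradient $O(|w_0|)$ and a bounded Hessian, so the assumptions hold as before.

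The two posteriors are $N(\mp J/T,1/T)$, truncated to $[-1,1]$. Their distance is at least $3\eta$ when $c$ is small. The two simulators differ only where $w'w_0\ge|w_0|^2/2$, an event of probability at most $e^{-J/8}$. The two output laws are therefore within $Ne^{-J/8}\le\eta$ of each other. The triangle inequality finishes the proof. ∎

Under correct specification $J$ is of order $L$. At $L$ of order $\sqrt T$, forward methods thus need $\exp(c\sqrt T)$ draws to reach a small constant error. Under fixed misspecification $J$ is of order $T$, and they need $\exp(cT)$ draws even when $L=2$. In both cases the sampler of Section 3 runs in polynomial time.

## 6 Conclusion

Over-identification does not require a tolerance. Once the shocks are drawn from a log-concave proposal and then solved for, the change of variables behind the exactly identified reverse sampler applies to any number of statistics up to a fraction of $T$. For the class of models in Assumption A, the cost is $\exp(\Theta(L^2/T))$ up to polynomial factors. When that is too large, the smallest affordable tolerance is of order $L/T$.

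The results have three limits. The polynomial has not been optimized, and we report no numerical experiments. Assumption A excludes kinks, such as the borrowing constraint in Forneron and Ng's savings example. Proposition 3 is a worst case over the data, so it leaves open whether typical draws from a correctly specified model remain tractable for $\sqrt{T\log T}\ll L\ll T$.
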